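\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bo}{\widehat\beta^{(1)}}
\newcommand{\bt}{\widehat\beta^{(2)}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\DS}{\widehat S_{\mathrm{DS}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Finite-Sample False Discovery Rate Control via a Single Data Split,\\ with Unimodality in Place of Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data splitting selects features by comparing two independent estimates of each coefficient, and needs no p-values. Dai, Lin, Xing and Liu proved that it controls the false discovery rate (FDR) asymptotically when the null mirror statistics are weakly dependent. Under stronger dependence it can fail. We show that a corrected cutoff, computed from the same two estimates, controls the FDR in finite samples whenever the error vector of the second estimate is symmetric and unimodal, that is, a mixture of symmetric log-concave laws. The marginal laws and the correlations are unknown, the dependence may be arbitrarily strong, and no moments are required. The correction rests on a geometric fact: if one half of the data predicts the squared norm of the other half's estimate accurately, then that estimate is concentrated, with a confidence that can be quantified. When the norms agree and discoveries are numerous enough, the correction has no asymptotic cost. In the Normal means model with unknown covariance $\Sigma$, a localized correction achieves this for moderate signals as soon as the number of discoveries exceeds $\|\Sigma\|$ by a power of $\log p$, which is optimal up to logarithms. Neither symmetry alone nor symmetry with Normal marginals permits such a result. For linear models, the guarantee covers heteroscedastic, heavy-tailed and correlated noise.
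\end{abstract}

\section{Introduction}
\subsection{Background on FDR control by data splitting}
Consider $p$ features, divided into a set $S_0$ of null features and a set $S_1$ of $p_1$ relevant ones. The false discovery proportion and the false discovery rate \citep{BH} of a selection $\widehat S$ are
\[
\FDP=\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1},\qquad \FDR=\EE[\FDP].
\]
The data-splitting procedure (DS) of \citet{DLXL} computes estimates $\bo$ and $\bt$ on two halves of the data. It combines them into mirror statistics $M_j$, which are symmetric about zero for null features, and uses the negative tail of these statistics to estimate the number of false positives. The general theorem for DS is Proposition 2 of that paper (we follow the numbering of its arXiv version). It gives $\limsup\FDR\le q$ under symmetry, the existence of a fixed feasible cutoff, and the weak dependence condition
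\begin{equation}\label{eq:weak}
\sup_t\ \Var\Big(\sum_{j\in S_0}\mathbf 1(M_j>t)\Big)\le C|S_0|^{\alpha}\quad\text{for some }\alpha<2 .
\end{equation}
The asymptotic guarantees of the closely related filter of \citet{Du} and of the prior-assisted procedure of \citet{Guo} also require weak dependence. \citet{Du} give a finite-sample bound too, but it is informative only when the null signs are close to conditionally independent fair coins, the property on which the knockoff filter rests \citep{BC}.

\citet{Zhang} showed that these restrictions reflect a real failure. For equicorrelated Gaussian null scores the FDR of the mirror threshold tends to $1/2$, and over his class of models no deterministic monotone rule based on the two tail counts gives a nontrivial repair. His finite-sample repairs use bounds on conditional sign odds, independent calibration data, or a specified Gaussian model.

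Other methods for dependent tests also need more than two estimates. The procedure of \citet{BY} needs valid p-values and pays a factor of order $\log p$. Dropping the correction altogether can fail even for Gaussian tests \citep{Dob}. Conditional calibration \citep{FL} uses a model for the joint law, such as a covariance known up to scale. Resampling bounds \citep{Mei,HSG} use many transformations of the data that preserve the joint null law.

\subsection{Motivation and main contributions}
Condition \eqref{eq:weak} concerns an unknown set of features, and we observe only one vector of mirror statistics. Nevertheless, the two estimates contain enough information to dispense with it. We call the resulting procedure certified data splitting (CDS). Our contributions are as follows.
\begin{itemize}
\item CDS satisfies $\FDR\le q$ for every sample size, dimension and signal configuration, provided that the error of $\bt$ is symmetric and unimodal (Proposition \ref{prop:fdr}). Neither \eqref{eq:weak} nor a feasible cutoff is assumed, and $\bo$ is arbitrary.
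\item Weak dependence is needed only for power. When one observable statistic is small relative to the number of discoveries, the selection of CDS lies asymptotically between those of DS at levels $q_0$ and $q$, for any $q_0<q$ (Proposition \ref{prop:power}).
\item Some condition on the joint shape of the errors is unavoidable. Under symmetry alone, even with Normal marginals, no valid rule based on two estimates can match DS at small levels $q$ (Proposition \ref{prop:lower}).
\item In the Normal means model, a localized version of CDS is valid for every covariance matrix. It matches DS down to a number of discoveries that is optimal up to logarithms (Proposition \ref{prop:normal}).
\item For linear models we obtain a finite-sample bound for any design and any symmetric unimodal noise. The power tends to one under the conditions of \citet{DLXL} (Proposition \ref{prop:linear}).
\end{itemize}

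The idea is to compare the norms of the two estimates. If many coordinates of $\bt$ move together, then $\|\bt\|^2$ is widely spread, and unimodality makes it unlikely to fall close to a value fixed by the first half. Close agreement is therefore evidence of concentration. The geometric tool is a variant of the inequality of \citet{Bob}, who bounded the isoperimetric constant of a log-concave law by the variance of the squared norm; see also \citet{KLS} and \citet{Mil}. Our variant needs only a small mass in a thin shell, so it can be inverted into a confidence bound. Inference from a single draw of a unimodal law has a one-dimensional precedent in \citet{Ede}.

Section \ref{sec:cds} presents CDS, the impossibility result and the Normal means model. Section \ref{sec:linear} treats linear models, and Section \ref{sec:end} discusses limitations. The proofs are in the Supplementary Materials. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

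\section{Certified Data Splitting for FDR Control}\label{sec:cds}
\subsection{A single split with a certificate}
Following \citet{DLXL}, define
\[
M_j=\sign\big(\bo_j\bt_j\big)\,f\big(|\bo_j|,|\bt_j|\big),
\]
where $f\ge0$ is continuous and is nondecreasing in its second argument. Their choices $2\min(u,v)$, $uv$ and $u+v$ all qualify. Only features in $J=\{j:\bo_j\ne0\}$ can be selected. For $j\in J$ and $t>0$, let
\[
s_j=\sign(\bo_j),\qquad u_j(t)=\inf\{v\ge0:f(|\bo_j|,v)>t\}\in[0,\infty].
\]
Then $\pm M_j>t$ if and only if $\pm s_j\bt_j>u_j(t)$. For $a\in\RR$, put
\[
R(t)=\#\{j:M_j>t\},\quad V(t)=\#\{j\in S_0:M_j>t\},\quad N_a(t)=\#\{j\in J:-s_j\bt_j>u_j(t)-a\}.
\]
Thus $N_0(t)=\#\{j:M_j<-t\}$, and $N_a(t)$ is the same count with a margin $a$. The DS selection $\DS(q)$ is the largest of the nested sets $\{j:M_j>t\}$, $t>0$, for which $N_0(t)\le qR(t)$.

We call a law log-concave if it has a log-concave density on some affine subspace. Point masses are included.

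\begin{assumption}\label{as:uni}
(Symmetry and unimodality) There is a $\sigma$-field $\mathcal G$, containing the first half of the data, such that conditionally on $\mathcal G$ the vector $\bt_J$ is log-concave and each $\bt_j$, $j\in S_0\cap J$, is symmetric about zero.
\end{assumption}

The procedure does not use $\mathcal G$, which may contain unobserved variables. Hence the assumption holds if $\bt=\beta+\xi$, where $\beta_{S_0}=0$ and, given the first half, $\xi$ is a mixture of centrally symmetric log-concave laws. This is symmetric unimodality in the sense of \citet{Kan}. It includes:
\begin{enumerate}[(i)]
\item centered Normal vectors with any covariance matrix, singular or not;
\item centered Normal vectors with a random covariance matrix, such as multivariate $t$ and Cauchy vectors;
\item all linear images of independent symmetric unimodal variables, whatever their scales and tails.
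\end{enumerate}
For (iii), Khinchine's theorem writes each variable as a uniform variable on $[-1,1]$ times an independent scale, and we put the scales into $\mathcal G$.

Let $m\in\RR^J$ and $\theta\in\RR$ be computed from the first half. We regard $\theta$ as a prediction of $\|\bt_J-m\|^2$, and call its error the \emph{certificate}:
\begin{equation}\label{eq:cert}
\Delta=\big|\,\|\bt_J-m\|^2-\theta\,\big|.
\end{equation}
When the same estimator is used on both halves, the default is $m=0$ and $\theta=\|\bo\|^2$. A poor prediction can cost power but cannot affect validity.

\begin{algorithm}[h]
\caption{Certified data splitting at level $q$}\label{alg}
\begin{enumerate}
\item Fix $\delta\in(0,q/2)$. From the first half, compute $\bo$, $m$, $\theta$ and a margin $\eta>0$.
\item From the second half, compute $\bt$. Form the mirror statistics and the certificate \eqref{eq:cert}.
\item For $t>0$, set
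\[
\widehat V(t)=\left(\frac{(1+\delta)\sqrt{N_\eta(t)}+b}{1-\delta}\right)^2,\qquad
b=\frac{12\{2+\log(1/\delta)\}}{\delta\eta}\sqrt\Delta .
\]
\item Let $\widehat S$ be the largest set $\{j:M_j>t\}$ with $\widehat V(t)\le(q-2\delta)R(t)$. If no $t>0$ qualifies, select nothing.
\end{enumerate}
\end{algorithm}

Our main result is the following.

\begin{proposition}\label{prop:fdr}
Under Assumption \ref{as:uni},
\[
\PP\big(V(t)\le\widehat V(t)\text{ for all }t>0\mid\mathcal G\big)\ge1-2\delta .
\]
Consequently, Algorithm \ref{alg} satisfies $\PP(\FDP>q-2\delta)\le2\delta$ and $\FDR\le q$.
\end{proposition}

\begin{remark}\label{rem:block}
DS itself is not valid under Assumption \ref{as:uni}. Let $\bo$ and $\bt$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is block diagonal with $k\times k$ blocks of ones, and take $f(u,v)=u+v$. With probability $1/2$, the block with the largest $|M_j|$ has positive sign, and DS selects at least $k=\|\Sigma\|$ null features. Its FDR is therefore at least $1/2$ at every level.
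\end{remark}

Since $\widehat V\ge N_0$, we always have $\widehat S\subseteq\DS(q)$. The next result gives the reverse inclusion at any smaller level. It is stated with the estimates scaled so that their standard errors do not vanish.

\begin{proposition}\label{prop:power}
Let $p\to\infty$, $r=r_p\to\infty$ and $\delta=\eta=1/\log p$. Suppose that Assumption \ref{as:uni} holds, that $\min_{j\in J}\Var(\bt_j\mid\mathcal G)\ge\sigma_0^2$ with probability tending to one for a constant $\sigma_0>0$, and that
\[
\Delta=O_p(r/\log^5p).
\]
Suppose also that either (a) $r\gg p/\log p$, or (b) each $\bt_j$, $j\in J$, is Normal given $\mathcal G$. Then, for every fixed $q_0\in(0,q)$,
\begin{equation}\label{eq:match}
\PP\big(|\DS(q_0)|\ge r\ \text{ and }\ \DS(q_0)\not\subseteq\widehat S\,\big)\to0 .
\end{equation}
\end{proposition}

For example, suppose that the two estimates are independent and identically distributed, with no zero coordinates, and use the default certificate. Then $\EE\Delta^2=2\Var(\|\bt\|^2)$. If this variance is $O(p^\alpha)$ with $\alpha<2$, which is the analogue of \eqref{eq:weak} for the sum of squares of all coordinates, then case (a) covers any number of discoveries proportional to $p$. In case (b), $p^{\alpha/2}\log^5p$ discoveries suffice. Neither case assumes a minimum signal strength.

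\subsection{The need for a joint shape condition}
Unimodality is not among the assumptions of Proposition 2 of \citet{DLXL}, although it holds in their Normal means and linear models. One cannot simply delete it from Proposition \ref{prop:fdr} by designing a better rule. Let $\PP_\beta$ be the law under which $\bo$ and $\bt$ are independent $N(\beta,I_p)$ vectors.

\begin{proposition}\label{prop:lower}
Let $\widehat S$ be any selection rule based on $(\bo,\bt)$, possibly randomized.
\begin{enumerate}[(a)]
\item Suppose that $\FDR\le q$ whenever all features are null and the two estimates are independent draws from one centrally symmetric law. Then $\PP_\beta(\widehat S\ne\varnothing)\le4q$ for every $\beta$.
\item Suppose only that this holds for the centrally symmetric laws with $N(0,2)$ marginals. Then $\PP_\beta(\widehat S\neq\varnothing)\le32q$ whenever $\|\beta\|_\infty\le1$.
\end{enumerate}
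\end{proposition}

For comparison, let half of the $\beta_j$ equal one and the rest zero, and take $f(u,v)=u+v$. The ratio $\EE N_0(t)/\EE R(t)$ does not depend on $p$ and tends to zero as $t\to\infty$. By the law of large numbers, DS at any level selects a positive fraction of the features with probability tending to one. By Proposition \ref{prop:power}, so does CDS.

\subsection{A localized certificate for the Normal means model}
Let $\bo$ and $\bt$ be independent $N(\beta,\Sigma)$ vectors, with $S_0=\{j:\beta_j=0\}$. All of $\Sigma$, including its diagonal, is unknown. This covers the means of two equal halves of a Normal sample, even one of size two. Already for $\Sigma=I_p$ and $\beta=0$ the default certificate has order $\sqrt p$, so Proposition \ref{prop:power} does not reach very sparse problems. We now use only the coordinates that exceed a threshold.

Take $f(u,v)=u+v$, the choice recommended by \citet{DLXL}. The vectors $Z=\bo+\bt$ and $W=\bo-\bt$ are independent, and
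\[
M_j=\sign(|Z_j|-|W_j|)\max(|Z_j|,|W_j|).
\]
Let $T_a$ denote soft thresholding, $(T_az)_j=\sign(z_j)(|z_j|-a)_+$. Fix $\delta\in(0,q/3)$ and a nonrandom $\eta>0$. For $k=0,1,\dots$, define $a_k=k\eta$, $\alpha_k=\delta/\{10(k+1)(k+2)\}$ and
\[
\Delta_k=|\langle T_{a_k}Z,W\rangle|\vee|\langle T_{a_k}W,Z\rangle|,\qquad
\rho_k=\frac{\sqrt{6\Delta_k}}{\alpha_k^2},\qquad e_k=\rho_k^2+2\rho_k\|T_{a_k}W\| .
\]
Set $\widetilde V(t)=\infty$ for $t<a_2$, and
\[
\widetilde V(t)=\#\{j:|W_j|>a_k\}+\frac{e_k+2e_{k+1}+e_{k+2}}{2\eta^2}\qquad\text{for }a_{k+2}\le t<a_{k+3}.
\]
Localized CDS selects the largest set $\widehat S=\{j:M_j>t\}$ with $\min\{\widehat V(t),\widetilde V(t)\}\le(q-3\delta)R(t)$, where $\widehat V$ uses the default certificate.

\begin{proposition}\label{prop:normal}
\begin{enumerate}[(a)]
\item For every $p$, $\beta$ and $\Sigma$, localized CDS satisfies $\FDR\le q$ and $\widehat S\subseteq\DS(q)$.
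\item Let $p\to\infty$ and $\delta=\eta=1/\log p$. Suppose that the diagonal entries of $\Sigma$ are bounded away from zero and infinity. Then \eqref{eq:match} holds for every fixed $q_0\in(0,q)$ with
\[
r=\|\Sigma\|\,(1+\|\beta\|_\infty^2)\log^{60}p .
\]
\end{enumerate}
\end{proposition}

Signals of a sufficiently large multiple of $\sqrt{\log p}$ can already be recovered exactly. For signals up to that order, $r$ equals $\|\Sigma\|$ up to a power of $\log p$, which we have not optimized. The value $r=\|\Sigma\|$ is unattainable for $q<1/2$: in the model of Remark \ref{rem:block}, any rule satisfying \eqref{eq:match} with this $r$ has $\FDR\ge1/2-o(1)$.

\section{Specialization to Linear Models}\label{sec:linear}
Let $y=X\beta^\star+\epsilon$, with $n$ observations and $S_1=\{j:\beta_j^\star\ne0\}$. We use the two-step construction of \citet{DLXL}. On the first half, the Lasso or any other method gives $\bo$ with support $J$. On the second half, ordinary least squares (OLS) on the columns in $J$ gives $\bt$, extended by zero. If $X^{(2)}_J$ does not have full column rank, we set $\bt=0$, so that nothing is selected.

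\begin{assumption}\label{as:lin}
Conditionally on some $\sigma$-field containing $X$ and the first half of the data, $\epsilon^{(2)}$ is log-concave and centrally symmetric.
\end{assumption}

This allows independent symmetric unimodal errors whose laws depend on the design. It also allows Normal errors with any unknown covariance within each half, as when independent clusters are assigned whole to the two halves. Write $\beta_{\min}=\min_{j\in S_1}|\beta^\star_j|$.

\begin{proposition}\label{prop:linear}
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:lin}, for any design and any $\beta^\star$, Algorithm \ref{alg} satisfies $\FDR\le q+\PP(S_1\not\subseteq J)$.
\item Take $f(u,v)=u+v$, $m=\bo_J$, $\theta=0$ and a fixed $\delta\in(0,q/2)$. Suppose that $\|\bo-\beta^\star\|+\|\bt-\beta^\star\|=O_p(\zeta_n)$, that $\PP(\eta\le\beta_{\min}/2)\to1$, and that $\zeta_n/(\eta\sqrt{p_1})\to0$ in probability. Then $|\widehat S\cap S_1|/p_1\to1$ in probability.
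\end{enumerate}
\end{proposition}

Under their conditions for linear models, with $p_1\to\infty$, \citet{DLXL} obtain $\PP(S_1\subseteq J)\to1$, $|J|=O_p(p_1)$ and $\zeta_n=\sqrt{p_1\log p/n}\ll\beta_{\min}$. The margin $\eta=|J|^{1/4}\sqrt{\log p/n}$ then meets the requirements of (b). So CDS has both properties that their Proposition 5 gives for DS, and its validity needs only sure screening and Assumption \ref{as:lin}.

\begin{remark}
In lower dimensions one can run OLS with all features on both halves. If $\bo$ has no zero coordinates, then $\FDR\le q$ however weak the signals are. To illustrate the cost, take independent $N(0,\Sigma)$ rows with eigenvalues bounded away from zero and infinity, standard Normal noise, $p\le\gamma n$ with $\gamma<1/2$, and $n\|\beta^\star\|^2=O(p)$. After multiplication by $\sqrt n$, each estimation error is distributed as $(n/\chi^2_{n/2-p+1})^{1/2}\Sigma^{-1/2}\xi$ with an independent standard Normal vector $\xi$. The default certificate is therefore $O_p(\sqrt p)$. The conditional variances are at least $n/\|X_j^{(2)}\|^2$, so Proposition \ref{prop:power}(b) applies with $r=\sqrt p\log^5p$.
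\end{remark}

\section{Concluding Remarks}\label{sec:end}
For symmetric unimodal errors, one split suffices for finite-sample FDR control without knowledge of the marginal laws or of the dependence. Weak dependence then becomes a condition for power, and the procedure measures it.

The results have three limitations. First, the constants are large. CDS as stated would be very conservative at the dimensions met in practice, and we make no claim about its numerical performance. Second, we have localized the certificate only for Normal errors with equal covariances in the two halves. We do not know the smallest number of discoveries at which DS can be matched over the whole unimodal class. Third, we have not treated the aggregation of multiple splits or of nodewise regressions in graphical models.

\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC} Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
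\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\bibitem[Benjamini and Yekutieli(2001)]{BY} Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\bibitem[Bobkov(2007)]{Bob} Bobkov, S. G. (2007). On isoperimetric constants for log-concave probability distributions. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1910, 81--88.
\bibitem[Bobkov and Houdr\'e(1997)]{BoH} Bobkov, S. G. and C. Houdr\'e (1997). Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25, 184--205.
\bibitem[Dai et~al.(2023)]{DLXL} Dai, C., B. Lin, X. Xing, and J. S. Liu (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118, 2503--2520. arXiv:2002.08542.
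\bibitem[Dobriban(2026)]{Dob} Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\bibitem[Du et~al.(2023)]{Du} Du, L., X. Guo, W. Sun, and C. Zou (2023). False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.} 118, 607--621.
\bibitem[Edelman(1990)]{Ede} Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. \emph{Amer. Statist.} 44, 285--287.
\bibitem[Fithian and Lei(2022)]{FL} Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\bibitem[Guo et~al.(2026)]{Guo} Guo, Y., B. Lin, and J. S. Liu (2026). PRADAS: prior-assisted data splitting for false discovery rate control. arXiv:2604.19517.
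\bibitem[Hemerik et~al.(2019)]{HSG} Hemerik, J., A. Solari, and J. J. Goeman (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. \emph{Biometrika} 106, 635--649.
\bibitem[Kannan et~al.(1995)]{KLS} Kannan, R., L. Lov\'asz, and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 541--559.
\bibitem[Kanter(1977)]{Kan} Kanter, M. (1977). Unimodality and dominance for symmetric random vectors. \emph{Trans. Amer. Math. Soc.} 229, 65--85.
\bibitem[Klartag(2017)]{Kla} Klartag, B. (2017). Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249. arXiv:1408.6322.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[Maurey(1991)]{Mau} Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 188--197.
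\bibitem[Meinshausen(2006)]{Mei} Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. \emph{Scand. J. Statist.} 33, 227--237.
\bibitem[Milman(2009)]{Mil} Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177, 1--43.
\bibitem[Pr\'ekopa(1973)]{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem[Zhang(2026)]{Zhang} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{thebibliography}

\section{Supplementary Materials}
\subsection{Proofs}
We write $\|g\|_\nu=(\int g^2\,d\nu)^{1/2}$ and $\psi(v)=\min(1,v_+)$, with $\psi(-\infty)=0$. The standard Normal density and upper tail are $\phi$ and $\bar\Phi$. The constant $C$ may change from line to line.

\subsubsection{Proof of Proposition \ref{prop:fdr}}
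The first lemma turns the certificate into an upper confidence bound for a concentration scale.

\begin{lemma}\label{lem:shell}
Let $\nu$ be a log-concave law on $\RR^d$, let $\delta\in(0,1)$, and let $\Delta(y)=|\,\|y-m\|^2-\theta|$ for fixed $m$ and $\theta$. There is a number $\ell\in[0,\infty)$ such that
\begin{equation}\label{eq:cover}
\nu\big(\ell\le\sqrt{8\Delta}/\delta\big)\ge1-\delta
\end{equation}
and such that, for every bounded $1$-Lipschitz $g\ge0$, every $x\ge0$ and either sign,
\begin{equation}\label{eq:conc}
\nu\big(\pm(g-\|g\|_\nu)>\ell(\sqrt2+x)\big)\le e^{-x}/2 .
\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:shell}.}
Let $\Lambda_0=\inf\{\Lambda>0:\nu(\Delta<\Lambda)>\delta\}$ and $\ell=\sqrt{8\Lambda_0}/\delta$. Continuity from below gives $\nu(\Delta<\Lambda_0)\le\delta$, which is \eqref{eq:cover}. It suffices to prove \eqref{eq:conc} with $\ell'=\sqrt{8\Lambda}/\delta$ in place of $\ell$ for each $\Lambda>\Lambda_0$. The open shell $E=\{\Delta<\Lambda\}$ then has $\nu(E)>\delta$.

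We may assume that $\nu$ has a smooth positive density. Indeed, $\nu_s=\nu*N(0,s^2I)$ is log-concave \citep{Pre}, has such a density, and converges weakly to $\nu$ as $s\to0$. Thus $\nu_s(E)>\delta$ for small $s$, and $\|g\|_{\nu_s}\to\|g\|_\nu$. The bound \eqref{eq:conc} passes to the limit because its event is defined by a strict inequality.

For a Borel set $A$, let $\nu^+(A)=\liminf_{h\downarrow0}\nu(A_h\setminus A)/h$, where $A_h$ is the open $h$-neighborhood of $A$. We claim that
\begin{equation}\label{eq:cheeger}
\nu^+(A)\ge\min(a,1-a)/\ell',\qquad a=\nu(A).
\end{equation}
Assume $0<a<1$. We use two known facts.

First, the needle decomposition \citep[Theorem 1.2]{Kla}, applied to the mean-zero function $\mathbf 1_A-a$, writes $\nu=\int\nu_I\,d\pi(I)$. Here $\pi$ is a probability measure, and almost every $\nu_I$ is a probability measure with a smooth log-concave density $\varphi_I$ on an interval of a line, such that $\nu_I(A)=a$. One-point needles carry no mass because $\mathbf 1_A-a$ never vanishes. For $d=1$, take $\nu$ as the only needle.

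Second, a law on the line with density $\varphi$ and distribution function $F$ gives every set of mass $a$ a boundary measure of at least $\min(a,1-a)\operatorname{ess\,inf}\{\varphi/\min(F,1-F)\}$ \citep{BoH}. If $\varphi$ is log-concave, then $\varphi\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(\log\varphi)'\circ F^{-1}$. A nonnegative concave function on $(0,1)$ is at least $\min(v,1-v)$ times its supremum at each $v$. So the essential infimum is at least $\sup\varphi$.

Along any line, $\|y-m\|^2=z^2+\text{constant}$ in a suitable arc-length coordinate $z$. The line therefore meets $E$ in a set of the form $\{z:|z^2-\theta'|<\Lambda\}$, whose length is at most $\sqrt{8\Lambda}$. Hence $\sup\varphi_I\ge\nu_I(E)/\sqrt{8\Lambda}$. By Fatou's lemma,
\[
\nu^+(A)\ge\int\nu_I^+(A)\,d\pi(I)\ge\min(a,1-a)\int\frac{\nu_I(E)}{\sqrt{8\Lambda}}\,d\pi(I)=\min(a,1-a)\frac{\nu(E)}{\sqrt{8\Lambda}},
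\]
which proves \eqref{eq:cheeger}.

Let $\bar g$ be a median of $g$, and let $H(x)=\nu(g>\bar g+x)\le1/2$ for $x\ge0$. Applying \eqref{eq:cheeger} to $\{g\le\bar g+x\}$ gives $H'\le-H/\ell'$ almost everywhere. As $H$ is nonincreasing, $H(x)\le e^{-x/\ell'}/2$. The lower tail obeys the same bound. Integrating the tails gives $|\,\|g\|_\nu-\bar g|\le\|g-\bar g\|_\nu\le\sqrt2\,\ell'$, and \eqref{eq:conc} follows. \hfill$\square$

\begin{lemma}\label{lem:unif}
In the setting of Lemma \ref{lem:shell}, let $(g_t)_{t>0}$ be uniformly bounded nonnegative $(1/\eta)$-Lipschitz functions that are pointwise nonincreasing in $t$. Put $\kappa=4+2\log(1/\delta)$. Each of the following events has $\nu$-probability at least $1-\delta/2$:
\[
\big\{g_t\le(1+\delta)\|g_t\|_\nu+\kappa\ell/\eta\ \text{ for all }t\big\},\qquad
\big\{g_t\ge(1-\delta)\|g_t\|_\nu-\kappa\ell/\eta\ \text{ for all }t\big\}.
\]
\end{lemma}

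\noindent\textit{Proof of Lemma \ref{lem:unif}.}
If $\ell=0$, then \eqref{eq:conc} makes $\nu$ a point mass and the claim is immediate. Otherwise put $h=\ell/\eta$ and $x=\log(2/\delta^2)$, so that $1+\sqrt2+x\le\kappa$. For $k\ge0$, let $I_k=\{t:kh\le\|g_t\|_\nu<(k+1)h\}$. When $I_k$ is nonempty, the functions $\overline g_k=\sup_{t\in I_k}g_t$ and $\underline g_k=\inf_{t\in I_k}g_t$ are limits of monotone sequences from the family. They are therefore $(1/\eta)$-Lipschitz, with norms in $[kh,(k+1)h]$. By \eqref{eq:conc}, each of the inequalities
\[
\overline g_k\le(k+1)h+h(\sqrt2+x+\delta k),\qquad \underline g_k\ge kh-h(\sqrt2+x+\delta k)
\]
fails with probability at most $e^{-x-\delta k}/2$. These probabilities sum to at most $\delta^2/\{4(1-e^{-\delta})\}\le\delta/2$. For $t\in I_k$, the two inequalities imply the two asserted bounds, respectively. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:fdr}.}
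Condition on $\mathcal G$, assume $J\neq\varnothing$, and let $\nu$ be the law of $\bt_J$. Define
\[
g_t^\pm(y)=\bigg[\sum_{j\in S_0\cap J}\psi\Big(\frac{\pm s_jy_j-u_j(t)+\eta}{\eta}\Big)^2\bigg]^{1/2}.
\]
Both families satisfy the conditions of Lemma \ref{lem:unif}. The squared norms $\|g_t^\pm\|_\nu^2$ depend only on the null marginals, so symmetry gives $\|g_t^+\|_\nu=\|g_t^-\|_\nu=:\gamma_t$. At $y=\bt_J$ we have $V(t)\le(g_t^+)^2$ and $(g_t^-)^2\le N_\eta(t)$.

On the event in \eqref{eq:cover}, $\kappa\ell/\eta\le b/2$, because $4\sqrt8<12$. Apply the upper bound of Lemma \ref{lem:unif} to $g^+$ and the lower bound to $g^-$. With probability at least $1-2\delta$, for all $t>0$,
\[
\sqrt{V(t)}\le(1+\delta)\gamma_t+b/2,\qquad(1-\delta)\gamma_t\le\sqrt{N_\eta(t)}+b/2 .
\]
Eliminating $\gamma_t$ gives $V(t)\le\widehat V(t)$. On this event $\FDP\le q-2\delta$ by Step 4 of Algorithm \ref{alg}. Since $\FDP\le1$ always, $\FDR\le q$. \hfill$\square$

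\subsubsection{Proof of Proposition \ref{prop:power}}
Let $n_a(t)=\EE[N_a(t)\mid\mathcal G]$. For $a\in\{0,2\eta\}$, consider
\[
g_{t,a}(y)=\bigg[\sum_{j\in J}\psi\Big(\frac{-s_jy_j-u_j(t)+a}{\eta}\Big)^2\bigg]^{1/2}.
\]
At $y=\bt_J$ we have $N_{a-\eta}(t)\le g_{t,a}^2\le N_a(t)$. By Lemmas \ref{lem:shell} and \ref{lem:unif}, with probability at least $1-2\delta$, for all $t$,
\begin{equation}\label{eq:two}
\sqrt{N_\eta(t)}\le(1+\delta)\sqrt{n_{2\eta}(t)}+b/2,\qquad(1-\delta)\sqrt{n_{-\eta}(t)}\le\sqrt{N_0(t)}+b/2 .
\end{equation}
On the event that the conditional variances are at least $\sigma_0^2$, we claim that uniformly in $t$,
\begin{equation}\label{eq:margin}
n_{2\eta}(t)\le(1+o(1))\,n_{-\eta}(t)+o(r).
\end{equation}
In case (a), a log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Lemma 5.5]{LV}. Hence $n_{2\eta}(t)-n_{-\eta}(t)\le3\eta p/\sigma_0=o(r)$. In case (b), for large $p$, all $z\in\RR$ and $0\le h\le C/\log p$,
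\begin{equation}\label{eq:tail}
\bar\Phi(z-h)\le e^{h(1+2\sqrt{\log p})}\,\bar\Phi(z)+p^{-3/2}.
\end{equation}
For $z\le2\sqrt{\log p}$ this follows from $\phi(z)/\bar\Phi(z)\le1+z_+$. For larger $z$ the left side is at most $p^{-3/2}$. Summing \eqref{eq:tail} over $j$ gives \eqref{eq:margin}.

Next, $b^2=O\{\Delta\log^4p\,(\log\log p)^2\}=o_p(r)$. Combining this with \eqref{eq:two} and \eqref{eq:margin}, we obtain, uniformly in $t$,
\[
\widehat V(t)^{1/2}\le(1+o(1))\,N_0(t)^{1/2}+o_p(\sqrt r).
\]
If $|\DS(q_0)|\ge r$, take a cutoff $t$ that defines this set. Then $R(t)\ge r$ and $N_0(t)\le q_0R(t)$, so $\widehat V(t)\le(q_0+o_p(1))R(t)$. Outside an event of vanishing probability, $t$ qualifies in Step 4 of Algorithm \ref{alg}. \hfill$\square$

\subsubsection{Proof of Proposition \ref{prop:lower}}
When all features are null, $\FDR=\PP(\widehat S\neq\varnothing)$. If an admissible null law $Q$ satisfies $Q\ge c\,N(\beta,I_p)$ as measures, then $Q\otimes Q\ge c^2\PP_\beta$, and so $\PP_\beta(\widehat S\ne\varnothing)\le q/c^2$.

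For (a), let $Q$ be the equal mixture of $N(\beta,I_p)$ and $N(-\beta,I_p)$, with $c=1/2$. For (b), let $\phi_2$ be the $N(0,2)$ density and $c=1/\sqrt{32}$. We have $\sup_x\phi(x\pm\beta_j)/\phi_2(x)=\sqrt2\,e^{\beta_j^2/2}\le\sqrt{2e}$, and $2c\sqrt{2e}<1$. Hence
\[
h_j(x)=\frac{\phi_2(x)-c\,\phi(x-\beta_j)-c\,\phi(x+\beta_j)}{1-2c}
\]
is a symmetric probability density. The law $Q=c\,N(\beta,I_p)+c\,N(-\beta,I_p)+(1-2c)\bigotimes_jh_j$ is centrally symmetric and has $N(0,2)$ marginals. \hfill$\square$

\subsubsection{Proof of Proposition \ref{prop:normal}}
The following self-normalized inequality takes the place of Lemma \ref{lem:shell}. Its right side does not involve the set $A$, which will be the unknown null set.

\begin{lemma}\label{lem:self}
Let $Z$ and $Z'$ be independent Normal vectors with the same covariance $\Gamma$, whose means agree on an index set $A$. Let $a\ge0$ and $\alpha\in(0,1/5)$. With probability at least $1-5\alpha$,
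\[
\|T_aZ_A\|-\|T_aZ'_A\|\le\alpha^{-2}\sqrt{6\,|\langle T_aZ,Z'\rangle|}.
\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:self}.}
Write $Z=z(\xi)=\mu+\Gamma^{1/2}\xi$ with $\xi$ standard Normal. Let $w$ be an $\alpha$-quantile of $\|T_aZ_A\|$, and set
\[
D(\xi)=\|T_az(\xi)_A\|-w,\qquad G(\xi)=\|\Gamma^{1/2}T_az(\xi)\|,\qquad\lambda=\log(1/\alpha).
\]
Soft thresholding is nondecreasing and $1$-Lipschitz in each coordinate. For $z_i=z(\xi_i)$ we therefore have
\begin{equation}\label{eq:holder}
\{D(\xi_1)-D(\xi_2)\}^2\le\|T_az_1-T_az_2\|^2\le\langle T_az_1-T_az_2,z_1-z_2\rangle\le\{G(\xi_1)+G(\xi_2)\}\|\xi_1-\xi_2\| .
\end{equation}
The function $D$ is convex, so $H(x)=\PP(D\le x)$ is log-concave \citep{Pre}. Also $\alpha\le H\le1$ on $[0,\infty)$. Concavity of $\log H$ at the points $0<x<x'$ gives
\begin{equation}\label{eq:anti}
\PP(x<D\le x')\le\log H(x')-\log H(x)\le\lambda(1-x/x').
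\end{equation}
In particular, $D$ has no atoms in $(0,\infty)$.

Let $\varepsilon=\alpha^2/(6\lambda^{5/2})$ and $B=\{D>0,\ G\le\varepsilon D^2\}$. We show that $\PP(B)\le3\alpha$. Otherwise there are $0<x<x'$ such that $B_1=B\cap\{D\le x\}$ and $B_2=B\cap\{D>x'\}$ both have probability $\alpha$. Then $\PP(x<D\le x')>\alpha$, so $1-x/x'>\alpha/\lambda$ by \eqref{eq:anti}. For $\xi_1\in B_1$ and $\xi_2\in B_2$, \eqref{eq:holder} yields
\[
(\alpha/\lambda)^2D(\xi_2)^2\le\{D(\xi_2)-D(\xi_1)\}^2\le2\varepsilon D(\xi_2)^2\|\xi_1-\xi_2\| .
\]
Thus $B_1$ and $B_2$ are at distance at least $3\sqrt\lambda$. The standard Gaussian measures of two sets at distance $h$ have product at most $e^{-h^2/4}$ \citep{Mau}. This gives $\alpha^2\le\alpha^{9/4}$, a contradiction.

Outside $B$ we have $D\le\sqrt{G/\varepsilon}$. Given $Z$, the variable $\langle T_aZ,Z'\rangle$ is Normal with standard deviation $G$. Whatever its mean, $G\le|\langle T_aZ,Z'\rangle|/\alpha$ except with probability at most $\alpha$. Finally, $Z_A'$ has the same law as $Z_A$, so $\|T_aZ'_A\|\ge w$ except with probability at most $\alpha$. Off these three exceptional events,
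\[
\|T_aZ_A\|-\|T_aZ'_A\|\le D\le\big\{6\lambda^{5/2}\alpha^{-3}|\langle T_aZ,Z'\rangle|\big\}^{1/2}.
\]
The lemma follows from $\lambda^{5/2}\le e^\lambda=1/\alpha$. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:normal}(a).}
Apply Lemma \ref{lem:self} to $(Z,W)$ and to $(W,Z)$, with $A=S_0$, $a=a_k$ and $\alpha=\alpha_k$. The failure probabilities sum to at most $\sum_k10\alpha_k=\delta$. On the remaining event, $Q_k(z)=\|T_{a_k}z_{S_0}\|^2$ satisfies $|Q_k(Z)-Q_k(W)|\le e_k$ for all $k$.

The function $v\mapsto\{(v-a_k)_+^2-2(v-a_{k+1})_+^2+(v-a_{k+2})_+^2\}/(2\eta^2)$ takes values in $[0,1]$. It vanishes for $v\le a_k$ and equals one for $v\ge a_{k+2}$. Hence, for $a_{k+2}\le t<a_{k+3}$,
\[
V(t)\le\frac{(Q_k-2Q_{k+1}+Q_{k+2})(Z)}{2\eta^2}\le\frac{(Q_k-2Q_{k+1}+Q_{k+2})(W)+e_k+2e_{k+1}+e_{k+2}}{2\eta^2}\le\widetilde V(t).
\]
Together with Proposition \ref{prop:fdr}, this shows that $\FDP\le q-3\delta$ with probability at least $1-3\delta$, so $\FDR\le q$. The inclusion $\widehat S\subseteq\DS(q)$ holds because $\min(\widehat V,\widetilde V)\ge N_0$. \hfill$\square$

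\medskip
\noindent\textit{Proof of Proposition \ref{prop:normal}(b).}
Put $L=\log p$ and $\omega=\|\Sigma\|(1+\|\beta\|_\infty^2)$, so that $r=\omega L^{60}$. Let $r_1=\max(r,p/L)$. The default certificate satisfies
\[
\EE\Delta^2=4\operatorname{tr}(\Sigma^2)+8\beta^\top\Sigma\beta\le C\omega p\le Cr_1^2L^{-59}.
\]
Proposition \ref{prop:power}(b), applied with $r_1$ and a level between $q_0$ and $q$, settles the case $|\DS(q_0)|\ge r_1$. It remains to treat $r\le R<p/L$, where $R=|\DS(q_0)|$.

\emph{Bounds on the grid.} We use a standard variance inequality. If $Y$ is Normal with correlation matrix $K$, then for square-integrable functions $h_j$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_jh_j(Y_j)\Big)\le\|K\|\sum_j\Var h_j(Y_j).
\end{equation}
Indeed, the Hermite expansion writes the left side as $\sum_{i\ge1}c_i^\top K^{\circ i}c_i$, where $\sum_i\|c_i\|^2=\sum_j\Var h_j(Y_j)$, and Schur's inequality for entrywise products gives $\|K^{\circ i}\|\le\|K\|$. Here $\|K\|\le C\|\Sigma\|$.

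Let $n_k^Z$, $n_k^W$ and $n_k^{ZW}$ count the indices at which $|Z_j|$, $|W_j|$ and $\min(|Z_j|,|W_j|)$, respectively, exceed $a_k$. Put $z_k=\EE n_k^Z$, $w_k=\EE n_k^W$ and $\pi_k=\max_j\PP(|W_j|>a_k)$. With probability tending to one, $\|W\|_\infty^2\le CL$, $\|Z\|_\infty^2\le C(1+\|\beta\|_\infty^2)L$, and for all $0\le k\le L^2$,
\begin{align}
&|n_k^Z-z_k|\le(z_k+r)/L,\qquad|n_k^W-w_k|\le(w_k+r)/L,\label{eq:e1}\\
&n_k^{ZW}\le\pi_kn_k^Z+(n_k^Z+r)/L,\label{eq:e2}\\
&\Delta_k^2\le C\omega L^4(n_k^Z+w_k).\label{eq:e3}
\end{align}
For \eqref{eq:e1} and \eqref{eq:e2}, use \eqref{eq:var} and Chebyshev's inequality, conditioning on $Z$ in the latter. Each bound fails with probability at most $C\|\Sigma\|L^2/r\le CL^{-58}$.

For \eqref{eq:e3}, condition on $Z$. Both inner products in $\Delta_k$ have mean zero. The first has variance at most $2\|\Sigma\|\|Z\|_\infty^2n_k^Z$. Log-concavity gives $\PP(|W_j|>a+x)\le\PP(|W_j|>a)\PP(|W_j|>x)$ for $a,x\ge0$, and hence $\EE(T_aW)_j^2\le C\,\PP(|W_j|>a)$. By \eqref{eq:var}, the second inner product has variance at most $C\|\Sigma\|\|Z\|_\infty^2w_k$. Each square exceeds $L^3$ times its variance with probability at most $L^{-3}$, and a union bound proves \eqref{eq:e3}.

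Applying \eqref{eq:tail} to both tails of each coordinate also gives, uniformly in $k$,
\begin{equation}\label{eq:e4}
z_k\le(1+o(1))z_{k+3}+1,\qquad w_k\le(1+o(1))w_{k+3}+1 .
\end{equation}

\emph{The DS cutoff qualifies.} Work on the event above, with $p$ large. Since $N_0(\|W\|_\infty)=0$, there is a cutoff $t\le\|W\|_\infty$ with $R(t)=R$ and $N_0(t)\le q_0R$. Let $k\ge-2$ satisfy $a_{k+2}\le t<a_{k+3}$; then $k+3\le L^2$. Almost surely $|M_j|=\max(|Z_j|,|W_j|)$, so $n_{k+3}^Z$ and $n_{k+3}^W$ are at most $R+N_0(t)\le2R$. By \eqref{eq:e1}, $z_{k+3}$ and $w_{k+3}$ are at most $3R\le3p/L$. The variances of the $W_j$ are bounded above and below, so $a_{k+3}$ exceeds a deterministic sequence tending to infinity. In particular $k\ge0$ and $\pi_k=o(1)$.

By \eqref{eq:e1} and \eqref{eq:e4}, the quantities $z_k$, $w_k$, $n_k^Z$ and $n_k^W$ are at most $CR$, and $n_k^W\le n_{k+3}^W+o(R)$. An index with $|W_j|>t$ has either $M_j<-t$ or $|Z_j|>t$. Thus \eqref{eq:e2} gives
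\[
n_k^W\le N_0(t)+n_k^{ZW}+o(R)\le(q_0+o(1))R .
\]
For $i\in\{k,k+1,k+2\}$, \eqref{eq:e3} and $\omega\le RL^{-60}$ give $\Delta_i\le CRL^{-28}$. Since $\alpha_i^{-1}\le CL^5$, we get $\rho_i^2\le CRL^{-8}$. Also $\|T_{a_i}W\|^2\le n_k^W\|W\|_\infty^2\le CRL$. Hence $e_i/\eta^2\le CRL^{-3/2}$. We conclude that $\widetilde V(t)\le(q_0+o(1))R\le(q-3\delta)R(t)$, so $\DS(q_0)\subseteq\widehat S$. \hfill$\square$

\subsubsection{Proof of Proposition \ref{prop:linear}}
(a) Let $\mathcal G$ be the $\sigma$-field in Assumption \ref{as:lin}. The event that $S_1\subseteq J$ and $X_J^{(2)}$ has full column rank belongs to $\mathcal G$. On it,
\[
\bt_J=\beta^\star_J+\big(X_J^{(2)\top}X_J^{(2)}\big)^{-1}X_J^{(2)\top}\epsilon^{(2)}.
\]
Linear maps preserve log-concavity and central symmetry, so the conditional argument for Proposition \ref{prop:fdr} gives $\EE[\FDP\mid\mathcal G]\le q$ on this event. If the rank is deficient, nothing is selected. If $S_1\not\subseteq J$, we use $\FDP\le1$.

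(b) Call $j$ good if both $\bo_j$ and $\bt_j$ are within $\beta_{\min}/4$ of $\beta_j^\star$. The number of other indices is $O_p(\zeta_n^2/\beta_{\min}^2)=o_p(p_1)$. Take $t=\beta_{\min}$, so that $u_j(t)=(t-|\bo_j|)_+$, and work on the event $\eta\le t/2$.

A good relevant feature has $M_j\ge3t/2$, and $-s_j\bt_j\le-3t/4<u_j(t)-\eta$. A good null feature in $J$ has $-s_j\bt_j\le t/4\le u_j(t)-\eta$. Thus no good index is counted in $N_\eta(t)$, and $N_\eta(t)=o_p(p_1)$. Moreover $\Delta=\|\bt-\bo\|^2=O_p(\zeta_n^2)$, so $b^2=o_p(p_1)$. Hence $\widehat V(t)=o_p(p_1)$, whereas $R(t)\ge(1-o_p(1))p_1$. With probability tending to one, $t$ qualifies in Step 4 of Algorithm \ref{alg}, and every good relevant feature is selected. \hfill$\square$

\end{document}
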